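# A short proof of high-probability linear accessibility in feature superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Features stored in superposition can be read by a linear decoder when cross-feature interference and observation noise are both small. Vompa (2026) proved that $d=O_\varepsilon(k\log m)$ dimensions suffice for a fixed support, using the spherical Wick formula for the interference and the subgaussian Hoeffding inequality for the noise. We replace both tools with one lemma whose proof takes two displays. After a rotation, each interfering feature acts as a constant noise vector, and averaging over coordinate signs bounds noise whether or not it is centered. The proof is self-contained, keeps the original dimension bound, and makes the noise constant explicit.

## 1 Introduction

Random directions in high dimensions are nearly orthogonal, so $m$ features can share $d\ll m$ dimensions when at most $k$ are active at once (Elhage et al., 2022). Reading every sparse input correctly with one linear map requires a dimension nearly quadratic in $k$ (Garg et al., 2026). Reading a given input with high probability requires only linear growth, as is known in compressed sensing (Rauhut et al., 2008; Fletcher et al., 2009) and hyperdimensional computing (Thomas et al., 2021).

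Recent work studies this regime for binary features with spherical dictionaries (Borobia et al., 2026), low-coherence dictionaries (Ivanitskiy et al., 2026) and Gaussian dictionaries (Li et al., 2026). Vompa (2026, Theorem 1) gives a non-asymptotic guarantee for spherical dictionaries, arbitrary bounded coefficients and subgaussian noise. Its proof treats interference and noise as two concentration problems.

We show that they are the same problem. The techniques are classical: we average over signs, as for self-normalized sums (Efron, 1969), and compare two power series (Boucheron et al., 2013, Theorem 2.1).

Our contribution is to arrange these so that one estimate proves the whole theorem:

- We derive both the interference bound and the noise bound from Lemma 1. The only concentration inequality we import is Markov's.
- We remove the assumption that the noise has mean zero, and obtain a single condition under which interference and noise share the error tolerance.

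## 2 Theory: interference as constant noise

### 2.1 Linear encoding and decoding

**Definition 1 (Fixed-support model).** Fix $S\subseteq[m]$ and $\sigma>0$. The following three objects are independent.

- The dictionary $A=[a_1,\dots,a_m]$ has independent columns, each uniform on the unit sphere $S^{d-1}$.
- The signal $x\in[-1,1]^m$ vanishes outside $S$. Its law is otherwise arbitrary, and $\mathcal P_S$ is the class of these laws.
- The noise $z\in\mathbb R^d$ has independent coordinates with $\|z_n\|_{\psi_2}\le\sigma$, that is, $\mathbb E\,e^{z_n^2/\sigma^2}\le2$. The class of these laws is $\mathcal Z_\sigma$.

The encoded state is $y=Ax+z$, and the linear decoder returns $\widehat x=A^\top y$.

This is the model of Vompa (2026), with $\mathcal Z_\sigma$ enlarged to include noise that is not centered.

### 2.2 The high-probability guarantee

The decoding error is a sum of inner products with random unit vectors. One lemma controls all of them.

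**Lemma 1 (Sign averaging).** *Let $b$ be uniform on $S^{d-1}$. Let $w\in\mathbb R^d$ be independent of $b$, with independent coordinates satisfying $\mathbb E\,w_n^{2r}\le r!\,\tau^{2r}$ for all integers $r\ge1$. Then for every $\lambda\in\mathbb R$:*

$$\mathbb E\,e^{\lambda\langle b,w\rangle}\le e^{\lambda^2\tau^2/2}.$$

The choice $w=z$ handles the noise. The lemma assumes nothing about the mean of $w$, so it also admits the constant vector $u=(1,\dots,1)/\sqrt d$. This choice handles the interference, because every unit vector is a rotation of $u$.

**Theorem 1 (Fixed-support guarantee; Vompa, 2026).** *Let $1\le|S|\le k\le m$, $\varepsilon>0$ and $\alpha\in(0,1)$. Let $\delta_{\rm int},\delta_{\rm noise}>0$ have sum $\Delta<1$. With the absolute constant $c=1/2$, suppose that*

$$d\ge\frac{2|S|}{(1-\alpha)^2\varepsilon^2}\ln\frac{2m}{\delta_{\rm int}},\qquad \sigma\le\frac{\sqrt c\,\alpha\varepsilon}{\sqrt{\ln(2m/\delta_{\rm noise})}}.\tag{1}$$

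*Then:*

$$\sup_{P_x\in\mathcal P_S}\ \sup_{P_z\in\mathcal Z_\sigma}\ \mathbb P_{A,x,z}\big(\|\widehat x-x\|_\infty\ge\varepsilon\big)\le\Delta.$$

The original statement leaves $c>0$ unspecified, so this is the full theorem. The proof also shows that the two budgets need not be allocated in advance.

**Corollary 1 (Shared budget).** *The conclusion of Theorem 1 holds with (1) replaced by the weaker condition*

$$\frac{|S|}{d}+\sigma^2\le\frac{\varepsilon^2}{2\ln(2m/\Delta)}.\tag{2}$$

This gives a tail guarantee for the "budget borrowing" that Vompa (2026) explains through additivity of variances.

Appendix A contains the complete proofs of all three statements. Appendix B, which they do not depend on, raises $c$ to its largest valid value, $1/(2\ln2)$.

## 3 Comparison: evaluating the proof

### 3.1 Earlier arguments

The constant $2$ in the dimension bound comes from the known inequality $\mathbb E\,e^{\lambda b_1}\le e^{\lambda^2/(2d)}$. Vompa (2026) proves it by computing all even moments of $b_1$ with Wick's formula. Li (2024) identifies a Beta distribution and uses a recurrence for its moments. A shorter folklore argument splits a Gaussian vector into an independent radius and direction, and applies Jensen's inequality to the even moments of the radius. With any of these, Theorem 1 still needs a second argument for the noise.

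| Term | Vompa (2026) | With the Gaussian shortcut | This paper |
|---|---|---|---|
| Interference | Wick's formula, counting pairings, Gamma recurrence, power series | Polar decomposition, Gaussian moments, Jensen's inequality, power series | Lemma 1 with $w=u$ |
| Noise | Subgaussian Hoeffding inequality, cited | Subgaussian Hoeffding inequality, cited | Lemma 1 with $w=z$ |

Our proof evaluates no moment or density on the sphere. It also shortens the noise argument. The usual proofs of the subgaussian Hoeffding inequality need a separate step, based on centering, to control the odd moments. Here the signs of the feature direction cancel them.

The final assembly is shorter as well, for a routine reason. Multiplying the exponential moments before applying Markov's inequality leaves one tail bound and one union bound in place of two of each.

### 3.2 Origin of the ingredients

The case $w=u$ of Lemma 1 is the classical exponential bound for a self-normalized sum under sign symmetry, which combines the viewpoint of Efron (1969) with the estimate of Hoeffding (1963). The diagonal direction plays a similar role for unconditional convex bodies (Bobkov and Nazarov, 2003). The factorial inequality in Equation 4 is the one Boucheron et al. (2013) use after symmetrizing with an independent copy. We claim none of these as new. The simplification comes from allowing uncentered $w$, which makes the interference estimate a special case of the noise estimate.

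## 4 Discussion

The proof of Lemma 1 uses only that $b$ has unit length and that its law is invariant under coordinate sign changes. Rotation invariance serves once, to give the target direction coordinates of equal magnitude. For a dictionary with independent uniform entries $\pm1/\sqrt d$, this is already the case, and the lemma applies conditionally with $w=a_i$. Theorem 1 therefore also holds for the Rademacher dictionaries that Vompa (2026) tests numerically.

### 4.1 Limitations

As in the original theorem, the signal must be independent of the dictionary. The guarantee says nothing about learned dictionaries or inputs chosen after seeing $A$. Normalized Laplace columns are not covered either, since they are neither rotation invariant nor of constant coordinate magnitude.

## 5 Conclusion

The fixed-support guarantee follows from two symmetries of the sphere. Rotations turn interference into constant noise, and sign changes bound noise without centering.

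## Appendix A: Proof of the fixed-support guarantee

### A.1 Error decomposition

Fix $i\in[m]$. Since $\|a_i\|_2=1$ and $x$ vanishes outside $S$:

$$\widehat x_i-x_i=\langle a_i,z\rangle+\sum_{j\in S\setminus\{i\}}x_j\langle a_j,a_i\rangle.\tag{3}$$

### A.2 Sign averaging

We have $(2r)!=2^r r!\cdot1\cdot3\cdots(2r-1)\ge2^r(r!)^2$. So for every real $t$:

$$\mathbb E\cosh(tw_n)\le\sum_{r\ge0}\frac{r!\,(t\tau)^{2r}}{(2r)!}\le\sum_{r\ge0}\frac{(t\tau)^{2r}}{2^r\,r!}=e^{t^2\tau^2/2}.\tag{4}$$

Changing the signs of any coordinates of $b$ preserves its law. Average over all $2^d$ sign patterns, then condition on $b$ and apply Equation 4 to each of the independent $w_n$:

$$\mathbb E\,e^{\lambda\langle b,w\rangle}=\mathbb E\prod_{n=1}^d\cosh(\lambda b_nw_n)\le\mathbb E\prod_{n=1}^de^{\lambda^2b_n^2\tau^2/2}=e^{\lambda^2\tau^2/2}.\tag{5}$$

The last step uses $\sum_nb_n^2=1$. This proves Lemma 1. ∎

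### A.3 Joint concentration

Lemma 1 applies to $w=u=(1,\dots,1)/\sqrt d$ with $\tau^2=1/d$. It applies to $w=z$ with $\tau=\sigma$, because $\mathbb E\,z_n^{2r}/(r!\,\sigma^{2r})\le\mathbb E\,e^{z_n^2/\sigma^2}-1\le1$ for $r\ge1$.

Condition on $(a_i,x,z)$. The inner products $\langle a_j,a_i\rangle$ in Equation 3 are then independent, and by rotation invariance each has the law of $\langle b,u\rangle$. Apply Lemma 1 to each of them, use $|x_j|\le1$, and then apply Lemma 1 to $\langle a_i,z\rangle$. With $s_i=|S\setminus\{i\}|$ and $v_i=s_i/d+\sigma^2$, this gives:

$$\mathbb E\,e^{\lambda(\widehat x_i-x_i)}\le e^{\lambda^2s_i/(2d)}\ \mathbb E\,e^{\lambda\langle a_i,z\rangle}\le e^{\lambda^2v_i/2}.\tag{6}$$

Markov's inequality with $\lambda=\pm\varepsilon/v_i$ and a union bound yield:

$$\mathbb P\big(\|\widehat x-x\|_\infty\ge\varepsilon\big)\le\sum_{i=1}^m2e^{-\varepsilon^2/(2v_i)}\le2m\exp\left(-\frac{\varepsilon^2}{2(|S|/d+\sigma^2)}\right).\tag{7}$$

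The right side does not depend on $P_x$ or $P_z$, and it is at most $\Delta$ under (2). This proves Corollary 1. Finally, $\delta_{\rm int},\delta_{\rm noise}\le\Delta$, so (1) with $c=1/2$ implies (2):

$$\frac{|S|}d+\sigma^2\le\frac{\big((1-\alpha)^2+\alpha^2\big)\varepsilon^2}{2\ln(2m/\Delta)}\le\frac{\varepsilon^2}{2\ln(2m/\Delta)}.$$

This proves Theorem 1. ∎

Equation 7 also contains the two separate constraints of Vompa (2026). Taking $z=0$ and $\sigma\downarrow0$ gives the interference constraint, including its distinct active and inactive terms. Taking $S=\varnothing$ gives the noise constraint.

## Appendix B: The optimal noise constant

We show that Theorem 1 holds with $c=1/(2\ln2)$ and with no larger constant. This covers every value that the unspecified constant in the original statement could take.

### B.1 Sufficiency

We claim that $\mathbb E\,e^{W^2}\le2$ implies $\mathbb E\cosh(tW)\le2^{t^2/2}$ for all real $t$. This is the symmetric case of the sharp upper bound of Leskelä and Zhukov (2025, Theorem 1.1), and we prove it directly.

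For $t^2\le2$, the bound $\cosh s\le e^{s^2/2}$ and Jensen's inequality give $\mathbb E\cosh(tW)\le(\mathbb E\,e^{W^2})^{t^2/2}\le2^{t^2/2}$.

For $t^2>2$, we have the pointwise bound $\ln\cosh(tW)\le W^2+(t^2-2)/4$:

- If $|tW|\le1$, then $W^2\le1/2$, so $\ln\cosh(tW)\le t^2W^2/2\le W^2+(t^2-2)/4$.
- If $|tW|>1$, then $\ln\cosh(tW)\le|tW|-1/2$, because $\ln\cosh$ is $1$-Lipschitz and at most $1/2$ at $1$. Now use $|tW|\le W^2+t^2/4$.

Hence $\mathbb E\cosh(tW)\le2e^{(t^2-2)/4}\le2^{t^2/2}$, since $e\le4$.

Applied to $W=z_n/\sigma$, the claim gives the conclusion of Equation 4 for $z_n$ with $\tau^2=\sigma^2\ln2$. The rest of Appendix A runs with $\sigma^2\ln2$ in place of $\sigma^2$, which permits $c=1/(2\ln2)$.

### B.2 Necessity

Let $c>1/(2\ln2)$, and choose $\alpha\in(0,1)$ with $\kappa=2c\alpha^2\ln2>1$. Take $m=k=|S|=1$, $\varepsilon=1$, $\delta_{\rm int}=\delta_{\rm noise}=\delta$ and $\sigma^2=c\alpha^2/\ln(2/\delta)$. Let the $z_n$ be independent and uniform on $\{\pm\sigma\sqrt{\ln2}\}$. This noise is centered and lies in $\mathcal Z_\sigma$, and (1) holds for all large $d$.

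The error $\langle a_1,z\rangle$ has the law of $\sigma\sqrt{d\ln2}\,g_1/\|g\|_2$, where $g$ is a standard Gaussian vector in $\mathbb R^d$. By the law of large numbers, the failure probability converges as $d\to\infty$ to:

$$\mathbb P\Big(|g_1|\ge\sqrt{2\ln(2/\delta)/\kappa}\Big)=\delta^{1/\kappa+o(1)}\qquad(\delta\to0).$$

Since $\kappa>1$, this exceeds $\Delta=2\delta$ for small $\delta$. The guarantee then fails for all sufficiently large $d$. ∎
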